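# Precise Asymptotics of Hard Parameter Sharing with Many Tasks: A Phase Transition in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard parameter sharing (HPS) fits several tasks through one shared layer. Whether it beats fitting each task alone depends on constants, so the comparison calls for exact risk formulas. We study two-layer linear networks trained on tasks with independent covariates. The number of tasks $t$, the width $r$ and the sample size per task $n$ are all proportional to the dimension $p$. Training is then a nonconvex problem with no closed-form solution.

In a random-effect model, we give explicit formulas for the risk and the training loss of every global minimizer, and we determine their accuracy once $n/p$ exceeds a constant. The accuracy is governed by the density $\phi$ of a limiting spectrum at the point where the width cuts it. If $\phi=0$, the formulas are exact. If $\phi>0$, their errors are at most $\exp(-cn/(p\phi^2))$, and the training loss exceeds its formula by $\exp(-\Theta(n/(p\phi^2)))$. The replica-symmetric prediction is then correct to all orders in $p/n$, yet false. We also obtain exact asymptotics under arbitrary covariate and model shifts for wide networks with weight decay, and for narrow networks under a growth condition. The proofs rest on a coupling that attains Gordon's bound without convexity and on a strengthening of Gordon's inequality.

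## 1 Introduction

Suppose that many regression tasks are trained together through a shared layer. How accurately is each task predicted, and how does the answer depend on the width of that layer?

Yang et al. (2021) brought precise high-dimensional asymptotics to these questions. Most of their results concern two tasks. For more tasks, their Theorem 4.1 assumes that all tasks have the *same* covariate matrix, which reduces training to principal component analysis. It also treats the number of tasks as fixed and assumes an eigengap at the chosen width.

This paper removes these three restrictions. With independent covariates, training becomes a random weighted low-rank approximation problem. With many tasks and a proportional width, each layer has order $p^2$ parameters, so neither can be handled by a union bound. We find that this problem still reduces to a denoising problem. We also find that the eigengap assumption reflects a real phase transition.

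### 1.1 Setup and motivating examples

Task $i\in\{1,\dots,t\}$ has covariates $X^{(i)}\in\mathbb R^{n_i\times p}$ and labels $Y^{(i)}=X^{(i)}\beta_i+\sigma_iz_i$. The network has a shared layer $U\in\mathbb R^{p\times r}$ and heads $A\in\mathbb R^{r\times t}$. It is trained with the squared loss and an optional weight decay $\lambda(\|U\|_F^2+\|A\|_F^2)$. In terms of $W=UA=[w_1,\dots,w_t]$, this amounts to minimizing
$$F(W)=\sum_{i=1}^t\|X^{(i)}w_i-Y^{(i)}\|^2+2\lambda\|W\|_*\qquad\text{over }\operatorname{rank}W\le r. \tag{1.1}$$
The HPS estimator $\hat W$ is any global minimizer.

As an example, take isotropic covariates, $\lambda=0$, $n_i=\rho p$, $\sigma_i=\sigma$ and $\beta_i\sim N(\beta_0,\mu^2I/p)$. Let $e$ be the limiting share of the squared Frobenius norm carried by the top $r$ singular values of a $p\times t$ Gaussian matrix. Our formula for the excess risk is
$$R=\frac{\rho(1-e)\mu^2+e\sigma^2}{\rho-e}, \tag{1.2}$$
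and its error is exponentially small in $\rho$. The companion formula for the training loss is $(1-e/\rho)^2(\sigma^2+R)$. We prove that it is too low by an amount $\exp(-\Theta(\rho))$, which persists as $p\to\infty$.

### 1.2 Summary of results

**Main results.**

- Theorem 3.1 covers random effects with an arbitrary bounded covariance and assumes no eigengap. It gives formulas for the risk and the training loss. The formula for the training loss is exact if and only if $\phi=0$, and the upper and lower bounds on its error match up to the constant in the exponent.
- Theorem 3.3 allows each task its own covariance, model vector, noise level and sample size. It couples $\hat W$ to the solution of a Gaussian denoising problem.

**Consequence for transfer.** Up to the error in Theorem 3.1, HPS beats ordinary least squares (OLS) exactly when truncating a noisy copy of the task matrix to rank $r$ reduces its error, at the noise level of OLS (Proposition 3.2).

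### 1.3 Related work

**Multi-task learning theory.** Du et al. (2021), Tripuraneni et al. (2021) and Cai et al. (2026) give rates for learning a shared subspace. Rates do not decide the sign of transfer when the competing risks have the same order. Exact limits are known for pooled estimators (Yang et al., 2021; Song et al., 2024) and for convex multi-task objectives (Ilbert et al., 2024; Alrashdi et al., 2026). At proportional rank, Xu et al. (2025) analyze Bayes-optimal matrix sensing, and Erba et al. (2025) analyze wide quadratic networks through a convex reformulation. We know of no earlier rigorous precise asymptotics for (1.1) with independent covariates and a binding proportional rank constraint.

**Gaussian comparison and message passing.** Gordon's (1985) inequality bounds a training loss from below. The bound is tight for convex problems (Thrampoulidis et al., 2015). The work closest to ours in method is Vilucchio et al. (2025), who match Gordon's bound by approximate message passing for nonconvex problems with separable penalties. Our upper bound follows that plan, for a nonseparable constraint and a growing number of design matrices. It uses the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), and a perturbation device of Berthier et al. (2020).

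**Replica symmetry breaking.** Our stability condition is that of de Almeida and Thouless (1978). For the Sherrington–Kirkpatrick model, Toninelli (2002) used Guerra's (2003) interpolation to show that violating this condition falsifies the replica-symmetric formula. We borrow this strategy. For least squares the usual interpolation has no definite sign, and we supply one from the conditioning of the designs. Stojnic (2013) improves Gordon's bound in a different way, through exponential moments.

### 1.4 Organization

Section 2 defines the model and the denoising problem. Section 3 states the results, and Section 4 concludes. Appendices A–D contain the proofs.

## 2 Preliminaries

### 2.1 Data model

Fix a small constant $\tau>0$. An event holds with high probability (w.h.p.) if its probability tends to one as $p\to\infty$.

**Assumption 2.1 (Data model).** We have $X^{(i)}=Z_i\Sigma_i^{1/2}$ with $\Sigma_i$ positive definite. The entries of all $Z_i$ and $z_i$ are independent standard Gaussians. Uniformly in $i$, we have $\sigma_i\in[\tau,1/\tau]$ and $(1+\tau)p\le n_i=O(p)$. Finally, $t\le p^{1/\tau}$.

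**Assumption 2.2 (Random effects).** We have $\lambda=0$, $n_i=n$, $\sigma_i=\sigma$ and $\Sigma_i=\Sigma$. The model vectors are $\beta_i=\beta_0+\Sigma^{-1/2}b_i$, where $\beta_0$ is arbitrary and the $b_i\sim N(0,\Omega/p)$ are independent of each other and of all $Z_j,z_j$. The matrix $\Omega\succeq0$ has $\|\Omega\|\le1/\tau$ and a limiting spectral distribution. Moreover,
$$n/p\to\rho,\qquad t/p\to\gamma\in[\tau,1/\tau],\qquad r/p\to\alpha\in(0,\min(1,\gamma)-\tau].$$

### 2.2 Risks

Write $x_i=\Sigma_i^{1/2}(w_i-\beta_i)$. The excess risk on task $i$ is $L_i(W)=\|x_i\|^2$, and the training loss on that task is $\|Z_ix_i-\sigma_iz_i\|^2$. Under Assumption 2.2, the excess risk of OLS tends to $v_0=\sigma^2/(\rho-1)$.

### 2.3 A denoising problem

Let $B=[b_1,\dots,b_t]$, and let $G=[g_1,\dots,g_t]$ be an independent standard Gaussian matrix. For $v>0$, put $M=B+\sqrt{v/p}\,G$. The spectrum of $MM^\top$ converges to a generalized Marchenko–Pastur law $\mu_v$, which has a continuous density $\mu_v'$ on $(0,\infty)$. Choose a *cut* $\theta>0$ with $\mu_v((\theta,\infty))=\alpha$, and define
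$$D(v)=\frac1\gamma\Big[\alpha(1+\gamma-\alpha)+2\iint_{y<\theta<x}\frac{y}{x-y}\,d\mu_v(x)\,d\mu_v(y)\Big],$$
$$\mathcal R(v)=\frac1\gamma\int_{x<\theta}x\,d\mu_v(x)+(2D(v)-1)v .$$
Let $[M]_r$ be the best rank-$r$ approximation of $M$. Appendix B shows that $\mathcal R(v)$ is the limit of $\|[M]_r-B\|_F^2/t$. The number $D(v)\in[0,1]$ is the limit of the degrees of freedom of this estimator divided by $pt$.

## 3 Precise asymptotics with many tasks

### 3.1 Model shift

The effective noise level $v$ is determined by the equation
$$\rho v=\sigma^2+\mathcal R(v). \tag{3.1}$$
Given a solution, set
$$R=\mathcal R(v),\qquad T=\Big(1-\frac{D(v)}\rho\Big)^2(\sigma^2+R),\qquad \phi=\theta\,\mu_v'(\theta).$$
If the cut is not unique, then $\phi=0$ for every choice of it. In all cases $\phi\le\sqrt\gamma/\pi$.

**Theorem 3.1 (Risk and training loss of HPS).** *There are constants $\rho_0,c,C>0$, depending only on $\tau$, such that the following holds under Assumptions 2.1 and 2.2 when $\rho\ge\rho_0$. Equation (3.1) has a unique solution, and w.h.p. every global minimizer of (1.1) satisfies*
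$$\frac1t\sum_{i=1}^t|L_i(\hat W)-R|\le e^{-c\rho/\phi^2}+o(1), \tag{3.2}$$
$$e^{-C\rho/\phi^2}-o(1)\le\frac{F(\hat W)}{nt}-T\le e^{-c\rho/\phi^2}+o(1). \tag{3.3}$$
*The exponentials are read as zero when $\phi=0$. In particular, the training loss converges to $T$ if and only if $\phi=0$.*

The exponent has a simple explanation. Truncation is very sensitive to pairs of singular values lying just above and just below the cut. If the truncation is smoothed at scale $\epsilon$, its sensitivity to noise is of order $(1+\phi^2\log(1/\epsilon))/\rho$. The reduction to denoising works while this quantity is small. When $\phi>0$, it stops being small at the scale $\epsilon=\exp(-\Theta(\rho/\phi^2))$.

**Illustrative examples.** We first determine the sign of transfer.

**Proposition 3.2 (Positive transfer).** *In the setting of Theorem 3.1, $R-v_0$ has the same sign as $\mathcal R(v_0)-v_0$.*

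*Proof.* By Appendix B, the function $v'\mapsto\sigma^2+\mathcal R(v')-\rho v'$ is continuous, positive near zero and negative near infinity. It vanishes only at $v$. Its value at $v_0$, namely $\mathcal R(v_0)-v_0$, therefore has the sign of $v-v_0$. Finally, $R-v_0=\rho(v-v_0)$. ∎

Suppose that $\Omega=\mu^2I$. Then $\mathbb E[B\mid M]=\mu^2M/(\mu^2+v)$, which gives $D=e$ and $\mathcal R(v)=(1-e)\mu^2+ev$. This proves (1.2). The threshold for positive transfer is $\mu^2<v_0$ at every width, as Yang et al. (2021, Claim 4.2) found for identical covariates. Here $\phi$ is positive and does not depend on $\rho$, so the correction in (3.3) is $\exp(-\Theta(\rho))$.

Suppose instead that $\Omega$ has rank exactly $r$, with nonzero eigenvalues at least $\lambda_0$. This is the shared-representation model. If $\sqrt{\lambda_0}(\sqrt\gamma-\sqrt\alpha)>2\sqrt v(1+\sqrt\gamma)$, then Weyl's inequality places the cut in a spectral gap. Hence $\phi=0$, and both formulas are exact.

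### 3.2 Covariate and model shifts

Now let the $\beta_i$ be deterministic, with $\|\Sigma_i^{1/2}\beta_i\|\le1/\tau$. Given positive numbers $a_i,s_i$, let $W^\circ$ minimize
$$Q(W)=\sum_{i=1}^ta_i\Big\|x_i-\frac{s_i}{\sqrt{n_i}}g_i\Big\|^2+2\lambda\|W\|_*\qquad\text{over }\operatorname{rank}W\le r.$$
Write $x_i^\circ$ for its errors. The effective sample sizes $a_i$ and noise levels $s_i$ are required to solve
$$s_i^2=\sigma_i^2+\mathbb E\|x_i^\circ\|^2,\qquad a_i=n_i-\frac{\sqrt{n_i}}{s_i}\mathbb E\langle g_i,x_i^\circ\rangle,\qquad n_i-\sqrt{n_ip}\le a_i\le n_i. \tag{3.4}$$

**Theorem 3.3 (HPS under covariate and model shifts).** *Suppose that Assumption 2.1 and (3.4) hold. Suppose also that w.h.p.*
$$Q(W)-Q(W^\circ)\ge\kappa\sum_ia_i\|x_i-x_i^\circ\|^2\quad\text{whenever }\operatorname{rank}W\le r, \tag{3.5}$$
*for a deterministic $\kappa\le1$ with $1-\kappa\le(1-\tau)\min_i(1-\sqrt{p/n_i})^2$. Then $G$ can be coupled with the data so that, in probability,*
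$$\frac1t\sum_i\|\Sigma_i^{1/2}(\hat w_i-w_i^\circ)\|^2\to0,\qquad\frac1t\sum_i\big|L_i(\hat W)-(s_i^2-\sigma_i^2)\big|\to0.$$
*If $r\ge\min(p,t)$, then (3.4) has a solution and (3.5) holds with $\kappa=1$.*

The covariances need not commute or be well conditioned. For a narrow network with $\lambda=0$, condition (3.5) can be checked from the residual $N=-\frac12\nabla Q(W^\circ)$. Optimality gives $N^\top W^\circ=0$ and $NW^{\circ\top}=0$. Applying the Eckart–Young theorem to $W^\circ+\sigma_r(W^\circ)N/\|N\|$, where $\sigma_r(\cdot)$ is the $r$-th singular value, gives (3.5) whenever
$$\|N\|\le(1-\kappa)\,\sigma_r(W^\circ)\min_ia_i\lambda_{\min}(\Sigma_i).$$

## 4 Conclusions

HPS with independent covariates behaves like matrix denoising at a self-consistent noise level. This description is exact when the spectral density vanishes at the cut. Otherwise it has an exponentially small but nonzero defect.

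Several questions remain open. Our data are Gaussian, and we have not optimized $\rho_0$. When $\phi>0$, we do not identify the exact limit, and our lower bound on the defect concerns the training loss rather than the risk. Under covariate shift, narrow networks that violate (3.5) are not covered.

## Appendix A. Attaining Gordon's bound without convexity

Throughout the appendices we use Gaussian concentration and the standard bounds on extreme singular values of Gaussian matrices. These bounds hold w.h.p. for all tasks at once. We write $\bar Z_i=[Z_i,-z_i]$.

For $\mathbf c\in[0,1]^t$, let $G_{\mathbf c}$ be a standard Gaussian matrix whose $i$-th column has correlation $c_i$ with $g_i$. Let $\Xi$ be a standard Gaussian array independent of the $\bar Z_i$. It will carry the random effects.

**Proposition A.1 (Coupling).** *Let $\eta(G)=\eta(G,\Xi)\in\mathbb R^{p\times t}$ be $O(p^{-1/2})$-Lipschitz in $(G,\Xi)$ for the Frobenius norm, with $\max_i\mathbb E\|\eta_i\|^2=O(1)$. Put*
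$$s_i^2=\sigma_i^2+\mathbb E\|\eta_i\|^2,\qquad d_i=\frac{\mathbb E\langle g_i,\eta_i\rangle}{s_i\sqrt{n_i}}.$$
*Suppose that, for a constant $\omega<1$ and weights $\pi_i$ bounded above and away from zero,*
$$\sum_i\pi_i\frac{\mathbb E\|\eta_i(G)-\eta_i(G_{\mathbf c})\|^2}{2s_i^2}\le\omega\sum_i\pi_i(1-c_i)\qquad\text{for all }\mathbf c\in[0,1]^t. \tag{A.1}$$
*Then $(\bar Z_1,\dots,\bar Z_t,\Xi)$ can be coupled with a standard Gaussian $G$ independent of $\Xi$, and with vectors $h_i\sim N(0,I_{n_i})$, so that w.h.p.*
$$\sum_i\|Z_i\eta_i-\sigma_iz_i-(1-d_i)s_ih_i\|^2+\sum_i\Big\|\frac{Z_i^\top h_i}{\sqrt{n_i}}-\frac{\sqrt{n_i}}{s_i}\eta_i+g_i\Big\|^2=o(pt). \tag{A.2}$$

*Proof.* Fix $\epsilon\in(0,1)$ and an integer $K$. We suppress the task index. Put $\bar\eta=(\eta,\sigma)/s\in\mathbb R^{p+1}$ and $d'=\sqrt{1-\epsilon}\,d$.

We construct $g^0,\dots,g^{K+1}\in\mathbb R^{p+1}$ and $h^0,\dots,h^K\in\mathbb R^n$, starting from an independent standard Gaussian $g^0$. Let $G^k$ collect the first $p$ coordinates of $g^k$ over all tasks. With independent $\zeta^k\sim N(0,I/(p+1))$, define
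$$q^k=\sqrt{1-\epsilon}\,\bar\eta(G^k)+\sqrt\epsilon\,\zeta^k,\qquad\Gamma^{kl}=\mathbb E\langle q^k,q^l\rangle.$$
Then $\Gamma\succeq\epsilon I$, and $\Gamma$ will have unit diagonal. Set $h^{-1}=0$ and $\Gamma^{k,-1}=0$. Write $\approx$ when the difference has norm $o(\sqrt p)$, w.h.p. uniformly over tasks. We maintain two properties by induction.

1. The sequences $(h^k)$ and $(g^{k+1})$ are centered Gaussian with covariance $\Gamma\otimes I$. They are independent across tasks and independent of $\Xi$, $g^0$ and the $\zeta^k$.
2. We have $\bar Zq^k\approx h^k-d'h^{k-1}$ and $\bar Z^\top h^k/\sqrt n\approx\sqrt n\,q^k-g^{k+1}$.

Apply Gaussian concentration to norms of sums and differences of the vectors already constructed. By property 1, uniformly over tasks,
$$\langle q^j,q^l\rangle=\Gamma^{jl}+o(1),\quad\frac{\langle h^j,h^l\rangle}n=\Gamma^{jl}+o(1),\quad\frac{\langle g^{j+1},q^l\rangle}{\sqrt n}=d'\Gamma^{j,l-1}+o(1). \tag{A.3}$$
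The last mean is found by regressing $g^{j+1}$ on $g^l$.

At step $k$, let $P_q$ and $P_h$ project onto the spans of the earlier $q^l$ and $h^l$. Let $(\nu_l)_{l<k}$ and $\varsigma^2$ be the regression coefficients and the residual variance of coordinate $k$ under $\Gamma$. Put $q^\perp=P_q^\perp q^k$. By (A.3), this vector is within $o(1)$ of $q^k-\sum_l\nu_lq^l$.

Given the past, the matrices $P_h^\perp\bar ZP_q^\perp$ are independent across tasks and standard Gaussian on their subspaces. Hence
$$\bar Zq^k=\bar ZP_qq^k+P_h\bar Zq^\perp+\|q^\perp\|P_h^\perp\xi,$$
where $\xi$ is a standard Gaussian independent of the past. Its component in the range of $P_h$ is drawn afresh. Define $h^k=\sum_l\nu_lh^l+\varsigma\xi$.

The first term above is $\approx\sum_l\nu_l(h^l-d'h^{l-1})$, and the third is $\approx\varsigma\xi$. For $j<k$, property 2 and (A.3) give
$$\frac1n\langle h^j,\bar Zq^\perp\rangle=-d'\Big(\Gamma^{j,k-1}-\sum_l\nu_l\Gamma^{j,l-1}\Big)+o(1).$$
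Since $\Gamma\succeq\epsilon I$, the second term is $\approx-d'(h^{k-1}-\sum_l\nu_lh^{l-1})$. Adding the three terms proves the first half of property 2.

Next reveal $\bar Z^\top h^k$ in the same way, now including $q^k$ in $P_q$. With $h^\perp=P_h^\perp h^k$ and a fresh standard Gaussian $\xi'$,
$$\frac{\bar Z^\top h^k}{\sqrt n}\approx\sum_l\nu_l(\sqrt n\,q^l-g^{l+1})+\frac{P_q\bar Z^\top h^\perp}{\sqrt n}-\varsigma\xi'.$$
For $j\le k$ we have $\langle\bar Zq^j,h^\perp\rangle/n=\varsigma^2\mathbf 1_{j=k}+o(1)$. The middle term is therefore $\approx\sqrt n(q^k-\sum_l\nu_lq^l)$. Setting $g^{k+1}=\sum_l\nu_lg^{l+1}+\varsigma\xi'$ completes the induction.

Let $c_i^k=\Gamma_i^{k,k-1}$, which is the correlation of $g_i^k$ and $g_i^{k+1}$. Then $\mathbf c^0=0$ and
$$c_i^{k+1}=(1-\epsilon)\,\mathbb E\langle\bar\eta_i(G),\bar\eta_i(G_{\mathbf c^k})\rangle\in[0,1].$$
By (A.1),
$$\sum_i\pi_i(1-c_i^{k+1})\le\epsilon\sum_i\pi_i+\omega\sum_i\pi_i(1-c_i^k).$$
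So the average of $1-c_i^K$ is $O(\epsilon+\omega^K)$. This controls both $h^K-h^{K-1}$ and $g^{K+1}-g^K$. With $G=G^K$ and $h=h^K$, property 2 bounds the left side of (A.2) by $O(\epsilon+\omega^K)pt$. Let $\epsilon\to0$ and $K\to\infty$ slowly enough. ∎

## Appendix B. Spectral estimates

In Appendices B and C, Assumption 2.2 holds and $c,C$ depend only on $\tau$. Inequalities between expectations are asserted for large $p$. We write $M=[m_1,\dots,m_t]$, $S=MM^\top$ and $P_0=\mathbf 1_{S>\theta}$.

### B.1 The limiting spectrum

For odd $f$, let $f(M)$ apply $f$ to the singular values $a_j$ of $M$. We use the following fact (Candès et al., 2013). Almost everywhere, the Jacobian of $M\mapsto f(M)$ is symmetric, and its eigenvectors do not depend on $f$. Its eigenvalues are
$$f'(a_j),\qquad\frac{f(a_j)\pm f(a_k)}{a_j\pm a_k}\ \ (j<k),\qquad\frac{f(a_j)}{a_j}\ \ (|p-t|\text{ times each}). \tag{B.1}$$
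In particular, the map has the same Lipschitz constant as $f$. Summing (B.1) for $f(a)=a\chi(a^2)$, with $f$ Lipschitz and $\chi$ piecewise $C^1$, gives
$$\frac1{p^2}\mathbb E\operatorname{div}\big(\chi(S)M\big)\to I_v[\chi]:=(\gamma-1)\int\chi\,d\mu_v+\iint\frac{x\chi(x)-y\chi(y)}{x-y}\,d\mu_v\,d\mu_v. \tag{B.2}$$
By Stein's lemma and concentration, $t^{-1}\langle M-B,\chi(S)M\rangle\to vI_v[\chi]/\gamma$. Since $\mathbb E[M-B\mid M]=v(\Omega+v)^{-1}M$, the functional $I_v$ is positive. Also $I_v[1]=\gamma$.

**Lemma B.1.** *(a) The function $x\mu_v'(x)$ is at most $\sqrt\gamma/\pi$, and its cube is $C$-Lipschitz in $\log x$.*

*(b) For fixed $\theta>0$, the function $v\mapsto\gamma^{-1}\int(x-\theta)_+\,d\mu_v$ has derivative in $[0,1]$. This derivative is $(C/\theta)$-Lipschitz.*

*Proof.* Let $\mathcal G(z)=\int(z-x)^{-1}d\mu_v$, $N=z\mathcal G$ and $k=(N+\gamma-1)/z$. Let $H$ be the limiting spectrum of $\Omega+v$. The Marchenko–Pastur equation reads
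$$z=\frac\gamma k+\int\frac{x\,dH(x)}{1-xk},\qquad\text{equivalently}\qquad N-1=\int w\,dH,\quad w=\frac{xk}{1-xk}.$$
By Silverstein and Choi (1995), $k$ extends continuously to $z>0$. Wherever $\operatorname{Im}k\ne0$, the extension is analytic and solves this equation.

(a) We follow an argument of Biane (1997). Taking imaginary parts gives $\int|w|^2dH\le\gamma$ in the upper half-plane, with equality at real points of positive density. Hence $|N-1|\le\sqrt\gamma$. At such real points,
$$\operatorname{Re}\Big(\gamma-\int w^2dH\Big)=2\int(\operatorname{Im}w)^2dH\ge2(\operatorname{Im}N)^2.$$
Differentiating the equation gives $zN'=zk-(zk)^2/(\gamma-\int w^2dH)$. Thus $(\operatorname{Im}N)^2|zN'|\le C$. Since $x\mu_v'(x)=|\operatorname{Im}N(x)|/\pi$, part (a) follows.

(b) The heat equation and (B.2) give $\partial_v\int\psi\,d\mu_v=I_v[\psi']$. This yields the bounds on the first derivative. It also yields $\partial_v\mathcal G=-\partial_zJ$, where $J=N(N+\gamma-1)/z$. Put $K=2N+\gamma-1$. Then $\partial_vJ=-K\partial_zJ$, and so
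$$\partial_v^2\mathcal G=\partial_z^2\Big(\frac{K^3}{6z}\Big)+\partial_z\Big(\frac{K^3/6-KzJ}{z^2}\Big).$$
Both $K$ and $zJ$ are bounded. Integrate against $\psi\in C_c^\infty(0,\infty)$ along a horizontal line, integrate by parts, and let the line descend to the real axis. The second difference quotients of $v\mapsto\int\psi\,d\mu_v$ are then bounded by $C\int(|\psi''|/x+|\psi'|/x^2)\,dx$. Finally, approximate $(x-\theta)_+$ by smooth functions cut off far beyond the spectrum. The bound becomes $C/\theta$. ∎

Put $\varpi(x)=|\sqrt{x/\theta}-1|$. Part (a) gives $\mu_v\{\varpi\le u\}\le Cu(\phi+u^{1/3})$ for $u\le1/2$. Therefore, for $\epsilon\le1/2$,
$$\iint\frac{d\mu_v\,d\mu_v}{\varpi(x)+\varpi(y)}\le C,\qquad\iint\frac{d\mu_v\,d\mu_v}{(\varpi(x)+\varpi(y)+\epsilon)^2}\le C\Big(1+\phi^2\log\frac1\epsilon\Big). \tag{B.3}$$

Suppose that an odd function $f$ satisfies, for $a\ge0$,
$$|f'(a)|\le C\big(1+\epsilon^{-1}\mathbf 1\{\varpi(a^2)\le\epsilon\}\big). \tag{B.4}$$
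Then its difference quotients in (B.1) are at most $C+C/(\varpi(a_j^2)+\varpi(a_k^2)+\epsilon)$, and its other quotients are at most $C$.

Let $\chi_\epsilon$ increase linearly from $0$ at $\theta(1-\epsilon)$ to $1$ at $\theta(1+\epsilon)$, and be constant elsewhere. The function $a\chi_\epsilon(a^2)$ satisfies (B.4). By dominated convergence, $I_v[\chi_\epsilon]\to\gamma D(v)$ as $\epsilon\to0$. Thus $0\le D\le1$. Expanding the square now gives
$$t^{-1}\langle M-B,P_0M\rangle\to vD(v),\qquad t^{-1}\|P_0M-B\|_F^2\to\mathcal R(v). \tag{B.5}$$
The same limits hold for $[M]_{r'}$ when $r'=r+o(p)$, because $\operatorname{tr}P_0=r+o(p)$.

Since $P_0M-B=P_0(M-B)-P_0^\perp B$, we have $0\le\mathcal R(v)\le v+1/\tau$. The function $\mathcal R$ is continuous: write its integrals through the quantiles of $\mu_v$ and use part (a) for domination. Hence (3.1) has a solution.

From now on, let $\rho\ge\rho_0$ and fix any solution $v$. Put
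$$s=\sqrt{\rho v}\in[\sigma,C],\qquad d=D(v)/\rho,\qquad\text{so that }T=(1-d)^2s^2.$$
We take $M=B+sG/\sqrt n$, which changes none of the limits. We also have $cv\le\theta\le C$. The lower bound follows from $\Omega+v\succeq v$ and $\alpha\le\min(1,\gamma)-\tau$.

### B.2 Sensitivity to noise

Let $\eta_\epsilon(G)=\chi_\epsilon(S)M-B$. This map is $C/(\epsilon\sqrt n)$-Lipschitz in $G$. By Lemma B.1(a), both w.h.p. and in expectation,
$$\|\chi_\epsilon(S)M-P_0M\|_F^2\le C\epsilon t. \tag{B.6}$$
Write $\mathcal D(f_1,f_2)=\mathbb E\langle\nabla_Gf_1,\nabla_Gf_2\rangle$. If $f$ satisfies (B.4), then (B.1) and (B.3) give
$$\mathcal D(f(M),f(M))\le\frac{Ct}\rho\Big(1+\phi^2\log\frac1\epsilon\Big). \tag{B.7}$$
The next lemma shows that the logarithm cannot be removed.

**Lemma B.2.** *Let $\phi>0$. For each $C_2$ there is $C_0=C_0(C_2,\tau)$, which may be taken arbitrarily large, with the following property. Put $\iota=\exp(-C_0\rho/\phi^2)$ and fix $\epsilon\le\iota$. Then, for all $u\in[0,\iota^7]$,*
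$$\tfrac12\mathbb E\|\eta_\epsilon(G)-\eta_\epsilon(G_{1-u})\|_F^2\ge C_2ut,$$
*where every column of $G_{1-u}$ has correlation $1-u$ with the corresponding column of $G$.*

*Proof.* Let $b(y)=\iota^{-1}(1-\big||y|-1\big|/\iota)_+$. By Jackson's theorem, some even polynomial $q$ of degree at most $C\iota^{-3}$ satisfies $b\le q\le b+1$ on $[-1/\iota,1/\iota]$. Put $f(a)=\int_0^aq(a'/\sqrt\theta)\,da'$, and abbreviate $f=f(M)$.

Since $\theta\ge c/\rho$, the event $\|M\|>\sqrt\theta/\iota$ has exponentially small probability. It contributes $o(1)$ to the expectations below. So $\mathbb E\|f\|_F^2\le Ct$, and (B.7) gives $\mathcal D(f,f)\le CC_0t$.

Both $f(a)$ and $a\chi_\epsilon(a^2)$ are nondecreasing on the spectrum. All products of their eigenvalues in (B.1) are therefore nonnegative. Keep only the difference quotients for pairs with $a_j/\sqrt\theta=1+y$ and $a_k/\sqrt\theta=1-y'$, where $y,y'\in[\iota,c\phi^3]$. Each such product is at least $(y+y')^{-2}$. On this range the limiting densities of $y$ and $y'$ are at least $c\phi$, by Lemma B.1(a). Hence
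$$\mathcal D(\eta_\epsilon,f)\ge\frac{ct}\rho\phi^2\log\frac{c\phi^3}{\iota}\ge cC_0t.$$

Expand in Hermite polynomials of $G$. Let $A$ multiply the degree-$j$ component by $1-(1-u)^j$. This multiplier lies between $0$ and $ju$, and it is within $j^2u^2$ of $ju$. Since $f$ has degree at most $C\iota^{-3}$,
$$\mathbb E\langle f,Af\rangle\le CC_0ut,\qquad\mathbb E\langle\eta_\epsilon,Af\rangle\ge u\,\mathcal D(\eta_\epsilon,f)-C\iota^{-6}u^2t\ge cC_0ut.$$
The quantity in the lemma equals $\mathbb E\langle\eta_\epsilon,A\eta_\epsilon\rangle$. By Cauchy–Schwarz it is at least $cC_0ut$. ∎

## Appendix C. Proof of Theorem 3.1

Replace $W$ by $\Sigma^{1/2}(W-\beta_0\mathbf 1^\top)$, so that $x_i=w_i-b_i$. The new feasible set contains every matrix of rank at most $r-1$, and its members have rank at most $r+1$. We prove lower bounds over rank $r+1$ and upper bounds with rank $r-1$.

### C.1 Quadratic growth of task-wise statistics

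For an orthogonal projection $P$, put $\Pi=P-P_0$ and
$$\mathcal E(P)=\operatorname{tr}\big[(P_0-P)(S-\theta)\big]=\operatorname{tr}\big[\Pi^2|S-\theta|\big].$$
The equality follows from $S-\theta=(2P_0-I)|S-\theta|$. Without an eigengap, $\mathcal E(P)$ does not dominate a multiple of $\|\Pi\|_F^2$. It does dominate the statistics that we need.

**Lemma C.1.** *Let $V=[v_1,\dots,v_t]$ be either $M$ or $G/\sqrt p$. W.h.p., for all $P$ at once,*
$$\sum_i\langle v_i,\Pi m_i\rangle^2\le C\mathcal E(P)+o(t).$$

*Proof.* Put $\omega_i=\langle v_i,\Pi m_i\rangle$, with average $\bar\omega$. W.h.p. $\|V\|,\|M\|\le C$, so $|\omega_i|\le C$.

*The average.* The function $\Phi(M)=\operatorname{tr}(S-\theta)_+=\max_P(\|PM\|_F^2-\theta\operatorname{tr}P)$ is convex. Testing $\Phi(M+yV)$ with $P$ gives
$$2yt\bar\omega\le\mathcal E(P)+\Lambda(y),\qquad\Lambda(y):=\Phi(M+yV)-\Phi(M)-2y\langle P_0M,V\rangle.$$
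We claim that $\Lambda(y)\le Cy^2t+o(t)$ uniformly in $|y|\le1/2$. Since $\Lambda/t$ is Lipschitz, it suffices to treat fixed $y$. There are three cases.

- Let $V=M$. An eigenvalue of $S$ contributes at most $Cy^2$, unless it lies within $C|y|\theta$ of $\theta$. There are at most $(C|y|+o(1))p$ such eigenvalues, and each contributes at most $C|y|$.
- Let $V=G/\sqrt p$ and $|y|\le\sqrt\theta$. The limit of $\Phi(M+yV)/t$ is the function of Lemma B.1(b) evaluated at $(\sqrt v+y)^2$. Because $v\le C\theta$, its derivative in $y$ is $C$-Lipschitz on this range. By convexity, the subgradient $2\langle P_0M,V\rangle/t$ converges to its derivative at $0$. This gives the claim.
- Let $V=G/\sqrt p$ and $|y|>\sqrt\theta$. Write $\Phi(M)=\|M\|_F^2-\operatorname{tr}\min(S,\theta)$. The last term is $2\sqrt{\theta p}$-Lipschitz, so $\Lambda(y)\le C(y^2+\sqrt\theta|y|)t\le Cy^2t$.

Taking $y=c\bar\omega$ yields $t\bar\omega^2\le C\mathcal E(P)+o(t)$.

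*The fluctuation.* Fix $\epsilon>0$, and let $(\lambda_j,e_j)$ be the eigenpairs of $S$. For $\mathbf y\in\mathbb R^t$ with $\sum_iy_i=0$ and $\|\mathbf y\|_\infty\le C$, define
$$\mathcal N(\mathbf y)^2=\sum_{j,k}\frac{(e_j^\top M\operatorname{diag}(\mathbf y)V^\top e_k)^2}{|\lambda_j-\theta|+|\lambda_k-\theta|+\epsilon}.$$
Replacing $(M,V)$ by $(MO,VO)$, with $O$ Haar on $SO(t)$, preserves their law and fixes $S$. Because $\operatorname{diag}(\mathbf y)$ is traceless,
$$\mathbb E_O\big(a^\top O\operatorname{diag}(\mathbf y)O^\top b\big)^2\le C\|a\|^2\|b\|^2\|\mathbf y\|^2/t^2.$$
Here $\|M^\top e_j\|^2=\lambda_j\le\theta+|\lambda_j-\theta|$, and $|x-\theta|\ge\theta\varpi(x)$. The first bound in (B.3) therefore gives $\mathbb E_O\mathcal N(\mathbf y)^2\le C\|\mathbf y\|^2$ w.h.p., with $C$ independent of $\epsilon$.

The function $\mathcal N$ is $C\epsilon^{-1/2}$-Lipschitz in $O$ and in $\mathbf y$. By concentration on $SO(t)$, it exceeds its mean by $\epsilon\sqrt t$ with probability at most $e^{-c\epsilon^3t^2}$. A union bound over an $\epsilon^2\sqrt t$-net, which has size $e^{O(t)}$, gives $\mathcal N(\mathbf y)\le C(\|\mathbf y\|+\epsilon\sqrt t)$ for all such $\mathbf y$.

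Now take $y_i=\omega_i-\bar\omega$. Cauchy–Schwarz in the eigenbasis of $S$ gives
$$\|\mathbf y\|^2=\langle\Pi,M\operatorname{diag}(\mathbf y)V^\top\rangle\le\mathcal N(\mathbf y)\sqrt{2\mathcal E(P)+\epsilon p}.$$
Thus $\|\mathbf y\|^2\le C(\mathcal E(P)+\epsilon t)$, and $\epsilon$ is arbitrary. ∎

### C.2 A lower bound on the training loss

For $W$ of rank at most $r+1$, put
$$\hat s_i=\sqrt{\sigma^2+\|x_i\|^2},\quad u_i=\frac{\langle g_i,x_i\rangle}{\sqrt n},\quad\Delta s_i=\hat s_i-s,\quad\Delta u_i=u_i-ds.$$
At $W=P_0M$, both $\Delta s_i$ and $\Delta u_i$ are $o(1)$ uniformly in $i$. Indeed, $\|x_i\|^2$ and $u_i$ are then diagonal entries of bounded $t\times t$ matrices whose laws are invariant under orthogonal conjugation. They concentrate around their averages, which are given by (B.5).

We have $\|w_i-m_i\|^2=\hat s_i^2-2su_i$ plus a term that does not depend on $W$. Expanding the square gives
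$$\sum_i(\hat s_i-u_i)^2=tT+(1-d)\big(\|W-M\|_F^2-\|P_0M-M\|_F^2\big)+\sum_i\big(d\,\Delta s_i^2-2\Delta s_i\Delta u_i+\Delta u_i^2\big)+o(t).$$

Choose a projection $P$ of rank $r+1$ with $PW=W$, and put $\mathcal E'=\|W-PM\|_F^2+\mathcal E(P)$. The difference of squared norms above equals $\mathcal E'+o(t)$.

Moving from $P_0M$ to $PM$ changes $u_i$ by $\langle g_i,\Pi m_i\rangle/\sqrt n$. It changes $\hat s_i^2$ by $-\langle m_i,\Pi m_i\rangle+2s\langle g_i,\Pi m_i\rangle/\sqrt n$. For the move from $PM$ to $W$, note that $\hat s_i$ is $1$-Lipschitz and $u_i$ is $C\rho^{-1/2}$-Lipschitz in $w_i$. Lemma C.1 therefore gives
$$\sum_i\Delta s_i^2\le C\mathcal E'+o(t),\qquad\sum_i\Delta u_i^2\le\frac C\rho\mathcal E'+o(t).$$
The cross term is at most $C\rho^{-1/2}\mathcal E'+o(t)$ in absolute value, and $0\le d\le1/\rho$. So for large $\rho_0$, w.h.p. and for all such $W$,
$$\sum_i(\hat s_i-u_i)^2\ge tT+c\sum_i(\hat s_i-s)^2-o(t). \tag{C.1}$$

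This also proves uniqueness in (3.1). Let $v'$ be another solution, with associated $s'$ and $T'$. Inserting $W=[B+s'G/\sqrt n]_r$ in (C.1) gives $T'\ge T+c(s'-s)^2$. By symmetry, $s'=s$.

We transfer (C.1) to the data with Gordon's theorem. It states that if centered Gaussian processes satisfy $\mathbb E\mathsf X_{ab}\mathsf X_{a'b'}\ge\mathbb E\mathsf Y_{ab}\mathsf Y_{a'b'}$, with equality when $a=a'$, then for any constants $c_{ab}$,
$$\mathbb P\big(\min_a\max_b(\mathsf X_{ab}-c_{ab})\ge0\big)\ge\mathbb P\big(\min_a\max_b(\mathsf Y_{ab}-c_{ab})\ge0\big).$$
It extends to our continuous index sets by finite approximation.

Condition on $B$, and put $\hat x_i=(x_i,\sigma)$. Extend $g_i$ by one Gaussian coordinate to $\hat g_i$. With independent standard Gaussians $h_i\in\mathbb R^n$ and $\zeta_i\in\mathbb R$, and dual variables $y_i\in\mathbb R^n$, take
$$\mathsf X_{W,y}=\sum_i\big(\langle y_i,\bar Z_i\hat x_i\rangle+\zeta_i\|y_i\|\hat s_i\big),\qquad\mathsf Y_{W,y}=\sum_i\big(\hat s_i\langle h_i,y_i\rangle-\|y_i\|\langle\hat g_i,\hat x_i\rangle\big).$$
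The difference of their covariances is
$$\sum_i\big(\|y_i\|\|y_i'\|-\langle y_i,y_i'\rangle\big)\big(\hat s_i\hat s_i'-\langle\hat x_i,\hat x_i'\rangle\big).$$
It is nonnegative and vanishes when $W=W'$.

Subtract $\sum_i(\|y_i\|^2/2+\|y_i\|\hat s_i\log p)$ from both processes and maximize over $y$. W.h.p. the first maximum is at most $F(W)/2$. The second is at least
$$\frac12\sum_i\big((\sqrt n-3\log p)\hat s_i-\sqrt n\,u_i\big)_+^2\ge(1-o(1))\frac n2\sum_i(\hat s_i-u_i)^2,$$
where we used $|u_i|\le\hat s_i/2$. Hence, w.h.p. and for all $W$ of rank at most $r+1$,
$$\frac{F(W)}{nt}\ge T+\frac ct\sum_i(\hat s_i-s)^2-o(1). \tag{C.2}$$

### C.3 The upper bounds

Take $\epsilon=\exp(-c\rho/\phi^2)$ if $\phi>0$, and any small fixed $\epsilon$ if $\phi=0$. The Hermite expansion and the exchangeability of the tasks give
$$\tfrac12\mathbb E\|\eta_\epsilon(G)-\eta_\epsilon(G_{\mathbf c})\|_F^2\le\frac{\mathcal D(\eta_\epsilon,\eta_\epsilon)}t\sum_i(1-c_i).$$
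By (B.7), condition (A.1) holds with $\pi_i=1$ and $\omega=1/2$, provided $c$ is small and $\rho_0$ is large. By (B.5) and (B.6), the parameters in Proposition A.1 are within $C\sqrt\epsilon$ of $s$ and $d$. Under the coupling, therefore,
$$F(\chi_\epsilon(S)M)\le nt(T+C\sqrt\epsilon).$$

The function $\sqrt F$ is $3\sqrt n$-Lipschitz w.h.p. By (B.6), the same bound then holds for the feasible matrix $[M]_{r-1}$. This proves the upper bound in (3.3).

Combining it with (C.2) gives $t^{-1}\sum_i(\hat s_i-s)^2\le C\sqrt\epsilon$ at $\hat W$. The bound (3.2) follows from
$$|L_i-R|\le(\hat s_i-s)^2+2s|\hat s_i-s|. \tag{C.3}$$
When $\phi=0$, we let $\epsilon\to0$, and the theorem is proved in that case.

### C.4 A strengthening of Gordon's inequality

Let $G,G_1,\dots,G_N$ be independent standard Gaussian matrices, and put $G^\ell=\sqrt{1-\delta}\,G+\sqrt\delta\,G_\ell$. Let $\zeta_1,\dots,\zeta_N$ be independent standard Gaussian scalars.

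**Lemma C.2.** *There is an absolute constant $C_1$ such that the following holds for $\rho\ge2$. Let $\mathcal K\subset\mathbb R^{p\times t}$ be a nonempty compact set on which $\|x_i\|^2=R$ for every $i$, and put $\bar x_i=(x_i,\sigma)/s$. Suppose that $0<\delta\le1/2$, that $V_*:=\delta R/s^2-C_1\delta^2\ge0$, and that $\log N=O(pt)$. Then, uniformly in $\mathcal K$,*
$$\mathbb E\min_{x\in\mathcal K}\sum_i\|\bar Z_i\bar x_i\|\ge t\sqrt n-\frac1s\mathbb E\max_{\ell,\,x\in\mathcal K}\langle G^\ell,x\rangle+\sqrt{tV_*}\,\mathbb E\max_\ell\zeta_\ell-o(t\sqrt n).$$

The case $N=1$ is Gordon's bound.

*Proof.* Replace $\mathcal K$ by a $1/p$-net, whose cardinality has logarithm $O(pt\log p)$. For $\vartheta\in[0,1]$ and independent $h_i\sim N(0,I_n)$, define
$$\xi_i(x)=\sqrt\vartheta\,\bar Z_i\bar x_i+\sqrt{1-\vartheta}\,h_i,$$
$$U(\ell,x)=\frac1s\Big\langle\sqrt{1-\vartheta-\delta(1-\vartheta^2)}\,G+\sqrt{\delta(1-\vartheta^2)}\,G_\ell,\ x\Big\rangle+\vartheta\sqrt{tV_*}\,\zeta_\ell,$$
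$$\mathcal H(\ell,x)=\sum_i\sqrt{1+\|\xi_i(x)\|^2}-U(\ell,x),\qquad\varphi(\vartheta)=-\frac1p\mathbb E\log\sum_{\ell,x}e^{-p\mathcal H(\ell,x)}.$$
The net and the two smoothings cost $O(t\log p)=o(t\sqrt n)$. So it suffices to prove $\varphi(1)\ge\varphi(0)-o(1)$.

For two indices $(\ell,x)$ and $(\ell',x')$, put $\Delta_i=1-\langle\bar x_i,\bar x_i'\rangle\in[0,2]$. Let $e_i=\xi_i(x)/\sqrt{1+\|\xi_i(x)\|^2}$, and define $e_i'$ likewise. The covariance of $\xi_i(x)$ and $\xi_i(x')$ is $(1-\vartheta\Delta_i)I$. Also
$$\tfrac12\mathbb E(U-U')^2=(1-\vartheta)\sum_i\Delta_i+\mathbf 1_{\ell\ne\ell'}\sum_i\Big[\delta(1-\vartheta^2)\Big(\frac R{s^2}-\Delta_i\Big)+\vartheta^2V_*\Big].$$
Gaussian integration by parts gives
$$\varphi'(\vartheta)=\frac p2\,\mathbb E\Big\langle\sum_i\Big[\Delta_i\big(1-e_i^\top e_i'\big)+2\vartheta\,\mathbf 1_{\ell\ne\ell'}\big(C_1\delta^2-\delta\Delta_i\big)\Big]\Big\rangle.$$
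Here $\langle\cdot\rangle$ averages over two independent draws from the Gibbs weights proportional to $e^{-p\mathcal H}$. The Hessian of the smoothed norm does not appear, because the variance of each $\xi_i(x)$ is constant in $\vartheta$.

The vectors $\xi_i(x)$ and $\xi_i(x')$ are the images, under the $n\times(p+2)$ Gaussian matrix $[\bar Z_i,h_i]$, of two unit vectors with inner product $1-\vartheta\Delta_i$. Outside an event of probability $Cte^{-cp}$, all these matrices have condition number below an absolute constant $K$. Such a matrix shrinks the distance between two directions by a factor of at most $2K$. Since $\|e_i\|,\|e_i'\|\le1$, it follows that
$$1-e_i^\top e_i'\ge\frac{\vartheta\Delta_i}{8K^2}.$$

Take $C_1=4K^2$. When $\ell\ne\ell'$, each summand in $\varphi'$ is at least $\vartheta(\Delta_i-2C_1\delta)^2/(2C_1)\ge0$. When $\ell=\ell'$, it is plainly nonnegative. The exceptional event contributes $o(1)$. ∎

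### C.5 The formula fails when $\phi>0$

Take $C_2$ large, and let $\iota$ be as in Lemma B.2. Set
$$\delta=\iota^7,\qquad\epsilon=\delta^5,\qquad y=\epsilon^{3/2}\sqrt{nt},\qquad N=\lceil e^{y^2/2}\rceil.$$
Then $\mathbb E\max_\ell\zeta_\ell=(1-o(1))y$. The constants $c,C$ below do not depend on $C_0$.

Condition on $B$. Let $\mathcal K$ consist of all $x$ such that $\|x_i\|^2=R$ for every $i$, and $\|x-(W-B)\|_F\le\epsilon^2\sqrt t$ for some $W$ of rank at most $r+1$. If $\mathcal K$ is empty, the bound (C.6) below holds vacuously.

*Step 1: a smooth majorant.* Let $\psi(x)=\int_0^x(1-\chi_\epsilon)$, so that $\psi(x)\le\min(x,\theta)$. For $W$ of rank at most $r+1$, we have $\|W-M\|_F^2\ge\operatorname{tr}\psi(S)-\theta(r+1)$. Expanding the left side shows that, for every $G$,
$$\max_{x\in\mathcal K}\langle G,x\rangle\le\Psi(G)+C\epsilon^2\big(t\sqrt n+\sqrt t\,\|G\|_F\big),$$
where
$$\Psi(G)=\frac{\sqrt n}{2s}\Big[tR+\frac{s^2}n\|G\|_F^2-\operatorname{tr}\psi(S)+\theta(r+1)\Big].$$
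Direct differentiation gives $\nabla\Psi=\eta_\epsilon$.

The functions $\psi$ and $\min(\cdot,\theta)$ differ by at most $C\epsilon$, and only on a set of $\mu_v$-mass at most $C\epsilon$. By the definition of $\mathcal R$, the ratio $\Psi/(st\sqrt n)$ therefore converges in $L^1$ to a constant that is at most $d+C\epsilon^2$. Also $\mathbb E\max_\ell\|G^\ell\|_F\le C\sqrt{nt}$.

*Step 2: the maximum over $\ell$.* Realize $G^\ell$ as the value at time $1$ of a matrix Brownian motion $\mathsf B$ with $\mathsf B_{1-\delta}=\sqrt{1-\delta}\,G$. By Itô's formula, $\Psi(G^\ell)-\mathbb E[\Psi(G^\ell)\mid G,B]$ is the terminal value of a continuous martingale with quadratic variation
$$\mathsf V=\int_0^\delta\big\|\mathbb E[\eta_\epsilon(\mathsf B_1)\mid\mathsf B_{1-u},B]\big\|_F^2\,du.$$
The integrand has mean $\mathbb E\langle\eta_\epsilon(G),\eta_\epsilon(G_{1-u})\rangle$. Lemma B.2 and (B.6) give, for $C_2$ large,
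$$\mathbb E\mathsf V\le t\big[\delta(R+C\sqrt\epsilon)-C_2\delta^2/2\big]\le ts^2(V_*-2\delta^2). \tag{C.4}$$
In particular $V_*>0$. Since $\sqrt{\mathsf V}$ is also Lipschitz in the Gaussians that generate $B$, w.h.p. we have $\bar{\mathsf V}:=\mathbb E[\mathsf V\mid B]\le ts^2(V_*-\delta^2)$.

Given $B$, the variable $\sqrt{\mathsf V}$ is $L$-Lipschitz in the Brownian path, with $L=C/(\epsilon\sqrt n)$. It therefore exceeds $\bar{\mathsf V}^{1/2}+La$ with probability at most $e^{-a^2/2}$. By the exponential martingale inequality, the terminal value exceeds $a(\bar{\mathsf V}^{1/2}+La)$ with probability at most $2e^{-a^2/2}$.

Take a union bound over $\ell$, integrate the tail, and note that $Ly^2\le C\epsilon^2t\sqrt n$. Together with Step 1, this gives, w.h.p. over $B$,
$$\frac1s\mathbb E\Big[\max_{\ell,\,x\in\mathcal K}\langle G^\ell,x\rangle\Bigm|B\Big]\le t\sqrt n\Big(d+\epsilon^{3/2}\sqrt{V_*-\delta^2}+C\epsilon^2\Big). \tag{C.5}$$

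*Step 3: conclusion.* Since $V_*\le1$, we have $\sqrt{V_*}-\sqrt{V_*-\delta^2}\ge\delta^2/2$. Also $\delta^2\epsilon^{3/2}=\epsilon^{1.9}$, which dominates $C\epsilon^2$ when $C_0$ is large. Insert (C.5) into Lemma C.2. The minimum there is $\sqrt t$-Lipschitz in the $\bar Z_i$, so it concentrates. Thus, w.h.p.,
$$\min_{x\in\mathcal K}\sum_i\|\bar Z_i\bar x_i\|\ge t\sqrt n\,\big(1-d+\epsilon^{1.9}/4\big). \tag{C.6}$$

Now let $W$ have rank at most $r+1$. There are two cases.

- Suppose that $t^{-1}\sum_i|L_i(W)-R|\le\epsilon^4$. Rescale each column of $W-B$ to norm $\sqrt R$, choosing any direction for a zero column. This moves the matrix by at most $\epsilon^2\sqrt t$, so the result lies in $\mathcal K$. By (C.6), Cauchy–Schwarz and the Lipschitz bound on $\sqrt F$, we get $\sqrt{F(W)/(nt)}\ge\sqrt T+c\epsilon^{1.9}$.
- Otherwise, (C.2) and (C.3) give $F(W)/(nt)\ge T+c\epsilon^8-o(1)$.

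In both cases $F(W)/(nt)-T\ge c\epsilon^8-o(1)$, and $\epsilon^8=\exp(-280\,C_0\rho/\phi^2)$. This proves the lower bound in (3.3) and completes the proof of Theorem 3.1. ∎

## Appendix D. Proof of Theorem 3.3

Put $y_i=s_ig_i/\sqrt{n_i}$ and $\langle x,x'\rangle_a=\sum_ia_i\langle x_i,x_i'\rangle$.

*A priori bounds.* Shrinking a column of $W^\circ$ increases neither its rank nor its nuclear norm. Optimality therefore gives $\|\Sigma_i^{1/2}w_i^\circ\|\le\|\Sigma_i^{1/2}\beta_i+y_i\|$, and so $\|x_i^\circ\|\le2/\tau+\|y_i\|$. Hence
$$\sqrt{\sigma_i^2+\mathbb E\|x_i^\circ\|^2}\le3/\tau+s_i\sqrt{p/n_i}. \tag{D.1}$$
In particular, the $s_i$ in any solution of (3.4) are uniformly bounded.

*Stability.* Let $y$ and $y'$ be two noise values for which (3.5) holds, with errors $x^\circ$ and $x^{\circ\prime}$. Adding the two inequalities gives
$$\kappa\|x^\circ-x^{\circ\prime}\|_a^2\le\langle x^\circ-x^{\circ\prime},y-y'\rangle_a. \tag{D.2}$$
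Equivalently, the map $y\mapsto2\kappa x^\circ-y$ is $1$-Lipschitz in $\|\cdot\|_a$. By Kirszbraun's theorem, there is a map $\eta$ that satisfies (D.2) everywhere and equals $x^\circ$ w.h.p.

This map is $O(p^{-1/2})$-Lipschitz in $G$. The columns of $\eta$ and of $x^\circ$ have bounded fourth moments. So the parameters in Proposition A.1 equal $s_i$ and $d_i=1-a_i/n_i$ up to a uniform $o(1)$.

Stein's lemma and (D.2) give $0\le d_i\le p/(\kappa n_i)+o(1)$. Taking expectations in (D.2) for the pair $(G,G_{\mathbf c})$ gives
$$\frac\kappa2\sum_ia_i\mathbb E\|\eta_i(G)-\eta_i(G_{\mathbf c})\|^2\le\sum_ia_is_i^2\,(d_i+o(1))(1-c_i).$$
Our assumption on $\kappa$ implies $\kappa\ge\sqrt{p/n_i}\,(2-\sqrt{p/n_i})$. So $\max_id_i/\kappa$ stays bounded away from one, and (A.1) holds with $\pi_i=a_is_i^2/p$.

*Comparing the minimizers.* By (A.2), w.h.p.
$$Z_i^\top(Z_ix_i^\circ-\sigma_iz_i)=a_i(x_i^\circ-y_i)+e_i,\qquad\sum_i\|e_i\|^2=o(p^2t).$$
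For feasible $W$, put $\Delta_i=x_i-x_i^\circ$. Expanding both quadratics gives
$$F(W)-F(W^\circ)=Q(W)-Q(W^\circ)+\sum_i\big(\|Z_i\Delta_i\|^2-a_i\|\Delta_i\|^2+2\langle e_i,\Delta_i\rangle\big).$$
The least singular value of $Z_i$ is at least $(1-o(1))(\sqrt{n_i}-\sqrt p)$. With (3.5), the right side is therefore at least $cp\|\Delta\|_F^2-o(p\sqrt t)\|\Delta\|_F$. At $W=\hat W$ the left side is nonpositive, so $\|\Delta\|_F^2=o(t)$. The statement about the risks follows because $\|\eta_i\|^2$ concentrates uniformly in $i$.

*Wide networks.* If $r\ge\min(p,t)$, the rank constraint is vacuous. Strong convexity then gives (3.5) with $\kappa=1$ for every $G$. Consider the continuous map that sends $(a,s)$ to the values prescribed by the first two equations of (3.4). By (D.1), (D.2) and Stein's lemma, it preserves the box $\prod_i[n_i-p,n_i]\times[\sigma_i,C]$ for a large constant $C$. Brouwer's theorem provides a solution. ∎
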